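\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath}

\title{On the homomorphisms between rectangular and square free convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{46L54, 60B20, 60E07}
\keywords{Free probability, rectangular free convolution, homomorphism, automatic continuity}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\bxp}{\boxplus}
\newcommand{\bxt}{\boxtimes}
\newcommand{\inv}{^{\langle -1\rangle}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Th}{Theorem}
\newtheorem{propo}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
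\newtheorem{rmq}[Th]{Remark}

\begin{document}

\begin{abstract}
Benaych-Georges asked for a functional turning the rectangular free convolution $\bxp_\la$ into the free additive convolution. We study such functionals without any regularity assumption. We prove that every homomorphism from $\bxp_\la$ to $\bxp_\ka$ is weakly continuous. The injective ones whose range contains the Poisson laws are exactly the maps $C(z)\mapsto sC(bz)$ on rectangular $R$-transforms with $b>0$, $s\ge1$ and $s\ka\ge\la$. It follows that the rectangular free convolutions are pairwise non isomorphic and that their only automorphisms are the dilations. We also determine, up to translations, the automorphisms of the free additive convolution on the real line. Finally, we show that a homomorphism from any of these convolutions to the classical one takes only Dirac masses as values.
\end{abstract}

\maketitle

\section*{Introduction}

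The free convolutions $\bxp$ and $\bxt$ give the limit spectral laws of sums and products of large independent hermitian matrices in generic position. The rectangular free convolution $\bxp_\la$ of \cite{bg09}, $\la\in[0,1]$, plays the same role for the symmetrized singular laws of sums of $n$ by $p$ matrices with $n/p\to\la$. For a symmetric law $\nu$, we write $\nu^2$ for its push-forward by $t\mapsto t^2$, and $\mu\mapsto\sqrt\mu$ denotes the inverse correspondence. At both ends of the scale, the rectangular convolution is a square one after a change of variables:
$$\nu\bxp_1\tau=\nu\bxp\tau,\qquad (\nu\bxp_0\tau)^2=\nu^2\bxp\tau^2 .$$
In \cite{bg08}, Benaych-Georges read a theorem of Debbah and Ryan \cite{dr07} as a relation valid for every ratio. He then extended it in \cite{bg10} to
\begin{equation}\label{DR}
\sqrt{\mu\bxt\mu_\la}\;\bxp_\la\sqrt{\mu'\bxt\mu_\la}=\sqrt{(\mu\bxp\mu')\bxt\mu_\la},
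\end{equation}
where $\mu,\mu'$ are laws on $[0,\infty)$ and $\mu_\la$ is the Marchenko-Pastur law with mean $1$ and variance $\la$. Thus $\mu\mapsto\sqrt{\mu\bxt\mu_\la}$ is an injective homomorphism. Its range contains all $\bxp_\la$-infinitely divisible laws, but it is not onto when $\la>0$ \cite[Theorem 11, Proposition 6]{bg10}. The last section of \cite{bg08} asks how such relations can be explained and generalized, and proposes to look for injective functionals $f_\la$ with
\begin{equation}\label{question}
f_\la(\nu\bxp_\la\tau)=f_\la(\nu)\bxp f_\la(\tau).
\end{equation}

Some homomorphisms are easy to produce, since taking a corner of a matrix is a linear operation which preserves bi-unitary invariance. The subject of this paper is the converse. We prove that every injective homomorphism between two rectangular free convolutions whose range contains the Poisson laws is, up to a dilation, a corner map or a limit case of one, such as \eqref{DR}. In particular, for $0<\la<1$, no change of variables, even a non measurable one, conjugates $\bxp_\la$ to $\bxp_0$ or to $\bxp_1$. The main step is to show that the weak topology can be recovered from the convolution alone, so that all homomorphisms are continuous. The method also gives the automorphisms of $\bxp$.

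For the classical convolution, real valued homomorphisms are studied in \cite{rs88,m99,fmt}. In free probability, many particular homomorphisms have been constructed, see \cite{bp99,bn08,aa17,hu}, and the arithmetic of $\bxp$ is developed in \cite{cg11}. We know of no earlier result on automatic continuity or on the isomorphism problem for $\bxp$ or $\bxp_\la$. Our starting point is the idea behind the failure of Cram\'er's theorem \cite{bv95}: a small analytic perturbation of a suitable $R$-transform is still an $R$-transform. We need a version of it for laws with arbitrary tails. Continuity then follows as it does for positive operators on Banach lattices.

The results are stated in Section \ref{s1} and proved in Sections \ref{s2} and \ref{s3}. Section \ref{s4} deals with homomorphisms to other convolutions.

\section{The results}\label{s1}

Let $\PP_\la$ be the semigroup of symmetric laws on $\R$ endowed with $\bxp_\la$, and let $\PP_\R$ be the semigroup of all laws on $\R$ endowed with $\bxp$. The words {\em homomorphism} and {\em isomorphism} have their purely algebraic meaning. We denote by $C^\la_\nu$ the rectangular $R$-transform with ratio $\la$ (see Section \ref{transforms}). The {\em Poisson laws} of $\PP_\la$ are those with transform $rz/(1-tz)$, where $r,t>0$.

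\begin{Th}\label{main}
Let $\la,\ka\in[0,1]$ and let $f:\PP_\la\to\PP_\ka$ be an injective homomorphism whose range contains the Poisson laws. Then there are numbers $b,s$ with
\begin{equation}\label{cond}
b>0,\qquad s\ge1,\qquad s\ka\ge\la,
\end{equation}
such that for every symmetric law $\nu$,
\begin{equation}\label{corner}
C^\ka_{f(\nu)}(z)=s\,C^\la_\nu(bz).
\end{equation}
Conversely, under \eqref{cond}, formula \eqref{corner} defines an injective homomorphism whose range contains all infinitely divisible laws.
\end{Th}

\begin{rmq}
The converse part is elementary. Here is its matrix interpretation, which the proofs do not use. Let $\la>0$. In a bi-unitarily invariant $n$ by $p$ matrix with $n/p\to\la$, keep an $n'$ by $p'$ corner with $n/n'\to s$ and $n'/p'\to\ka$. Up to a dilation, the effect on the limit singular law is \eqref{corner}. The conditions $s\ge1$ and $s\ka\ge\la$ express that $n'\le n$ and $p'\le p$. The limit case $\la=0$, $s=b=1$ is the map $\sqrt\mu\mapsto\sqrt{\mu\bxt\mu_\ka}$ of \eqref{DR}.
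\end{rmq}

\begin{cor}\label{iso}
\begin{enumerate}
\item[(i)] $\PP_\la$ and $\PP_\ka$ are isomorphic only if $\la=\ka$, and the automorphisms of $\PP_\la$ are the dilations.
\item[(ii)] For $0<\la<1$, no solution of \eqref{question} is a bijection onto the symmetric laws, onto the laws on $[0,\infty)$ or onto the laws on $\R$.
\item[(iii)] For $0<\la\le1$, no injective solution of \eqref{question} with values in the laws on $[0,\infty)$ has all the free Poisson laws of that half-line in its range.
\end{enumerate}
\end{cor}

\begin{proof}
Applying Theorem \ref{main} to an isomorphism and to its inverse gives $s\ge1$ and $1/s\ge1$, and then $\ka\ge\la\ge\ka$. The map $C(z)\mapsto C(bz)$ is the dilation by $\sqrt b$. This proves (i). Part (ii) follows from (i) with $\ka=1$ and $\ka=0$, and from the fact that $\PP_\R$, unlike $\PP_\la$, has invertible elements other than $\delta_0$. For (iii), note that \eqref{cond} is impossible when $\ka=0<\la$.
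\end{proof}

Theorem \ref{main} rests on the next result, where nothing is assumed about injectivity or about the range.

\begin{Th}\label{cont}
Let $\PP,\PP'$ be among the semigroups $\PP_\R$ and $\PP_\la$, $\la\in[0,1]$, and let $f:\PP\to\PP'$ be a homomorphism. If $\PP'\neq\PP_\R$, then $f$ is weakly continuous. If $\PP'=\PP_\R$, then $f$ is weakly continuous up to translations: when $\mu_n\to\mu$, suitable translates of $f(\mu_n)$ converge to $f(\mu)$.
\end{Th}

Let $G_\mu(z)=\int(z-t)^{-1}\ud\mu(t)$ and $F_\mu=1/G_\mu$ on $\C\setminus\R$. For real numbers $b\ne0$ and $d$, define $\Lambda_{b,d}:\PP_\R\to\PP_\R$ by
$$F_{\Lambda_{b,d}(\mu)}(z)=b\,F_\mu\Big(\frac{z-d}b\Big)+d .$$
This map changes the Voiculescu transform $\phi(w)$ into $b\,\phi((w-d)/b)$, so it is an automorphism. It is a dilation for $d=0$, and it is the transformation $\mathbb B_{d,0}$ of \cite{a10} for $b=1$.

\begin{Th}\label{aut}
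Every automorphism of $\PP_\R$ has the form $\mu\mapsto\Lambda_{b,d}(\mu)\bxp\delta_{\ell(\mu)}$, where $\ell:\PP_\R\to(\R,+)$ is a homomorphism.
\end{Th}

\section{A proof of the automatic continuity}\label{s2}

We treat together the {\em hermitian case} $\PP=\PP_\R$ and the {\em rectangular case} $\PP=\PP_\la$.

\subsection{Analytic transforms}\label{transforms}

We use the following facts from \cite{bv93}. The functions $F_\mu$ are exactly the analytic self-maps of the upper half-plane $\C^+$ with $F(iy)\sim iy$ as $y\to\infty$, and this equivalence is uniform on tight families. The Voiculescu transform $\phi_\mu(w)=F_\mu\inv(w)-w$ is defined on a truncated cone $\{\im w>\max(R,|\re w|)\}$. It is $o(w)$, determines $\mu$ and linearizes $\bxp$.

For a law $\mu\ne\delta_0$ on $[0,\infty)$, put
$$M_\mu(z)=\int\frac{zt}{1-zt}\,\ud\mu(t),\qquad S_\mu(m)=\frac{1+m}m\,M_\mu\inv(m).$$
The function $S_\mu$ is analytic, positive and non increasing on $(\mu(\{0\})-1,0)$. It tends to $+\infty$ at the left endpoint if $\mu(\{0\})>0$. It determines $\mu$ and is multiplicative for $\bxt$.

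Let $T(m)=(1+m)(1+\la m)$. The transform $C_\nu=C_\nu^\la$ is defined by
\begin{equation}\label{defC}
C_\nu\big(z\,T(M_{\nu^2}(z))\big)=M_{\nu^2}(z)
\end{equation}
near zero in each sector $|\arg z-\pi|<\alpha<\pi$, with $C_{\delta_0}=0$. It tends to zero at zero, determines $\nu$ and linearizes $\bxp_\la$ \cite{bg09}, \cite[Section 1]{bg07}.

By the {\em transform} of an element of $\PP$, we mean the germ at infinity of
$$\psi_\mu=\phi_\mu\quad\text{(hermitian case)},\qquad \psi_\nu(w)=w\,C^\la_\nu(1/w)\quad\text{(rectangular case)}.$$
We call a function {\em real} if it commutes with complex conjugation, and we extend $\phi_\mu$ to the conjugate cone so that all transforms are real. From now on we identify a law with its transform and write the convolution additively. Thus $\PP$ is a subsemigroup of the group of germs $\PP-\PP$. A homomorphism $f$ extends to an additive map on this group, which is injective if $f$ is. We say that $\alpha\in\PP$ {\em divides} $\beta\in\PP$ if $\beta-\alpha\in\PP$.

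For a positive measure $\theta$ on $\R$ with $\|\theta\|:=\int(1+t^2)^{-1}\ud\theta(t)<\infty$, and for $\zeta\in\C$, put
$$\Psi_\theta(w)=\int\frac{1+tw}{w-t}\,\frac{\ud\theta(t)}{1+t^2},\qquad
\rho_\theta(w)=\int\frac{\ud\theta(t)}{|w-t|^2},\qquad e_\zeta(w)=\frac w{w-\zeta}.$$
Note that $\im\Psi_\theta(w)=-\rho_\theta(w)\im w$. We need three more known facts.

\begin{itemize}
\item[(F1)] If $\mu_n\to\mu$ weakly, the transforms converge locally uniformly on a common truncated cone. In the rectangular case they also converge on a common half-line $(-\infty,-R)$. See \cite[Proposition 5.7]{bv93} and \cite[Theorem 1.6]{bg07}.
\item[(F2)] The infinitely divisible elements of $\PP_\R$ are the functions $\gamma+\Psi_\theta$, $\gamma\in\R$. Those of $\PP_\la$ are the functions $\int_{[0,\infty)}e_t\,\ud\sigma(t)$ with $\sigma\ge0$ and $\int(1+t)^{-1}\ud\sigma(t)<\infty$. The measures $\theta$ and $\sigma$ are unique. See \cite{bv93} and \cite[Theorems 2.5, 2.6]{bg07}.
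\item[(F3)] If $\mu$ is a law on $[0,\infty)$, then $\phi_\mu\in\PP_\la$ for every $\la$: it is the transform of $\sqrt{\mu\bxt\mu_\la}$ \cite[Theorem 1]{bg10}.
\end{itemize}

\subsection{Preliminary estimates}

Put $K_\theta=\{w\in\C:\rho_\theta(w)\le1\}$. This set is closed, since $\rho_\theta$ is lower semicontinuous. The function $\rho_\theta$ decreases when $|\im w|$ increases, and it tends to zero at infinity in the cone $|\re w|\le|\im w|$. Hence every connected component of $K_\theta$, or of $\{\rho_\theta<1\}$, contains a truncated cone or its conjugate.

For $|w|>R$, the Cauchy-Schwarz inequality gives
$$\int\frac{\ud\theta(t)}{|w-t|(1+|t|)}\le\frac{\theta([-R,R])}{|w|-R}+\big(\rho_\theta(w)\,\|\theta\one_{|t|>R}\|\big)^{1/2}.$$
Therefore, as $w\to\infty$ with $\rho_\theta(w)\le2$,
\begin{equation}\label{small}
\int\frac{\ud\theta(t)}{|w-t|(1+|t|)}\longrightarrow0\qquad\text{and}\qquad\Psi_\theta(w)=o(w).
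\end{equation}

The first lemma is a global inversion argument of the kind used in \cite{bv95,bi97}.

\begin{lem}\label{crit}
Suppose that $\|\theta\|<\infty$ and that $\rho_\theta=\infty$ on the support of $\theta$. Let $e$ be a real function, analytic near $D=\{\rho_\theta\le2\}$, such that on $D$
$$e(w)=o(w)\quad(w\to\infty),\qquad|\im e(w)|\le\tfrac12\,\rho_\theta(w)\,|\im w|.$$
Then $\Psi_\theta+e=\phi_\alpha$ for a law $\alpha$ on $\R$. If moreover $\theta$ is carried by $[1,\infty)$ and $w_1<0$ satisfies $\rho_\theta(w_1)\le1/2$, then $\alpha$ is carried by $[w_1+\Psi_\theta(w_1)+e(w_1),\infty)$.
\end{lem}

\begin{proof}
Let $X(w)=w+\Psi_\theta(w)+e(w)$. We have $\im X\le0$ at the points of $\C^+$ where $\rho_\theta=2$, and $\im X=0$ on $D\cap\R$. Also $X(w)\sim w$ at infinity in $D$, by \eqref{small}. So $X$ is a proper analytic map from the open set $\{w\in D\cap\C^+:\im X(w)>0\}$ to $\C^+$. All points of $\C^+$ therefore have the same number of preimages, counted with multiplicity.

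For $y$ large, the preimages of $iy$ lie in the disc $|w-iy|<y/2$, whose closure is contained in $D$. By Rouch\'e's theorem there is exactly one. Thus $X$ has an analytic inverse $F:\C^+\to\C^+$ with $F(iy)\sim iy$, and $F=F_\alpha$ for a law $\alpha$.

Under the last assumption, every real $w<w_1$ satisfies
$$X'(w)=\lim_{y\downarrow0}\frac{\im X(w+iy)}y\ge1-\tfrac32\rho_\theta(w)>0 .$$
Hence $F$ extends analytically across $(-\infty,X(w_1))$ with real non zero values, and $\alpha$ gives no mass to this interval.
\end{proof}

Let $\OO_R$ be the Banach space of bounded analytic functions on $\{|w|>4R\}$, with the supremum norm. Put $\pi_R=200R\,e_R$. This is the Voiculescu transform of the free Poisson law with rate $200$ and jump size $R$.

\begin{lem}\label{compact}
If $e\in\OO_R$ is real and $\|e\|\le R$, then $\pi_R+e$ belongs to $\PP_\R$ and to every $\PP_\la$.
\end{lem}

\begin{proof}
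By dilation, we may take $R=1$. Let $\theta=200\,\delta_1$. Then $\pi_1=\Psi_\theta+100$ and $D=\{|w-1|\ge10\}$. Cauchy's estimate for $u\mapsto e(1/u)$ gives, on $D$,
$$|\im e(w)|\le8\,|\im w|/|w|^2\le\tfrac12\rho_\theta(w)|\im w|.$$
Apply Lemma \ref{crit} to $100+e$, with $w_1=-19$. It shows that $\pi_1+e$ is the Voiculescu transform of a law on $[170,\infty)$. We conclude by (F3).
\end{proof}

The transform of a law with unbounded support may have singularities arbitrarily far from the real axis. The next lemma confines them. Put $I=\R$ in the hermitian case and $I=[1,\infty)$ in the rectangular case, and let $\Leb_I$ be Lebesgue measure on $I$. We call a sequence $(\theta_n)$ {\em uniform} if the measures $(1+t^2)^{-1}\ud\theta_n(t)$ have bounded masses and are tight.

\begin{lem}\label{control}
Let $(\mu_n)$ be a tight sequence in $\PP$. There is a uniform sequence of measures $\sigma_n\ge\Leb_I$, carried by $I$, such that $\psi_{\mu_n}$ extends to a real function analytic near $K_{\sigma_n}$. On $K_{\sigma_n}$, this extension is $1$-Lipschitz, is $o(w)$, and satisfies
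$$|\im\psi_{\mu_n}(w)|\le\tfrac14\,\rho_{\sigma_n}(w)\,|\im w|.$$
\end{lem}

\begin{proof}
We drop the index $n$ until the last step. Write the Nevanlinna representation of $F_\mu$ as $F_\mu(x)=x-\gamma-\Psi_\tau(x)$.

{\em Step 1: a parametrization.} We construct a measure $\theta$, with $\rho_\theta=\infty$ on its support, and real functions $A,B$ analytic near $K_\theta$, with the following properties. First, $\psi_\mu(x-A(x))=B(x)$ on a truncated cone. Second, $B(x)=o(x)$ on $K_\theta$. Third, for $x,x'\in K_\theta$,
\begin{equation}\label{lip}
|A(x)-A(x')|,\ |B(x)-B(x')|\ \le\ \tfrac14\max\big(\rho_\theta(x),\rho_\theta(x')\big)\,|x-x'|.
\end{equation}
In the hermitian case, take $A=B=\gamma+\Psi_\tau$ and $\theta=4\tau+\Leb_\R$. The properties follow from \eqref{small} and the Cauchy-Schwarz inequality.

In the rectangular case, $\gamma=0$ and $\tau$ is symmetric. Let $\vartheta$ be the push-forward of $\tau$ by $t\mapsto t^2$. Put $m(x)=M_{\mu^2}(1/x)$ and $\eta=m/(1+m)$. Since $F_\mu(z)=z(1-\eta(z^2))$, we have
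$$\eta(x)=\int\frac{\ud\vartheta(t)}{x-t}.$$
By \eqref{defC}, $\psi_\mu(x/T(m))=xm/T(m)$. So we take
$$A(x)=x\,\frac{(1+\la)\eta-\eta^2}{1-(1-\la)\eta},\qquad B(x)=x\,\frac{\eta(1-\eta)}{1-(1-\la)\eta}.$$
Both have the form $x\,g(\eta(x))$, where $g(0)=0$ and $g$ is $L_0$-Lipschitz on $\{|\eta|\le1/2\}$ for an absolute constant $L_0\ge1$. Put
$$r(x)=\int\frac{|x|+t}{|x-t|^2}\,\ud\vartheta(t),$$
so that $|\eta(x)|\le r(x)$. For $|x'|\le|x|$, the Cauchy-Schwarz inequality gives $|x'|\,|\eta(x)-\eta(x')|\le(r(x)r(x'))^{1/2}|x-x'|$. Hence, when $r(x),r(x')\le1/2$,
$$|x\,g(\eta(x))-x'g(\eta(x'))|\le2L_0\max(r(x),r(x'))\,|x-x'|.$$
Define $\ud\theta_0(t)=(1+t)\,\ud\vartheta(t)+\vartheta([0,t])\,\ud t$ on $[0,\infty)$. We claim that $r\le9\rho_{\theta_0}$. Indeed $|x|+t\le3t$ for $t>|x|/2$, while the values $t\le|x|/2$ contribute to $r(x)$ at most
$$\frac{6\,\vartheta([0,|x|/2])}{|x|}\le9\int_{|x|/2}^\infty\frac{\vartheta([0,t])}{(|x|+t)^2}\,\ud t .$$
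So \eqref{lip} holds with $\theta=72L_0\theta_0+\Leb_{[0,\infty)}$. By \eqref{small}, $\eta\to0$ at infinity in $K_\theta$, whence $B(x)=o(x)$.

{\em Step 2: the change of variable.} Let $W(x)=x-A(x)$. By \eqref{lip}, we have $|W(x)-W(x')|\ge\frac34|x-x'|$ on $K_\theta$. So $W$ is injective there and $W(K_\theta)$ is closed. Extend $\re A$ from $K_\theta$ to a $\frac14$-Lipschitz function $q:\C\to\R$. For real $t$, put $p(t)=t-q(t)$, and let $\sigma^0$ be three times the push-forward of $\theta$ by $p$. Since $|p(t)|\ge\frac34|t|-|q(0)|$, we have $\|\sigma^0\|<\infty$.

Taking $x'=\bar x$ in \eqref{lip} gives
\begin{equation}\label{imag}
|\im A(x)|,\ |\im B(x)|\le\tfrac14\rho_\theta(x)\,|\im x|\qquad(x\in K_\theta).
\end{equation}
Now $W(x)-p(t)=(x-t)-(q(x)-q(t))-i\im A(x)$, so $|W(x)-p(t)|\le\frac32|x-t|$. Consequently
\begin{equation}\label{transport}
\rho_{\sigma^0}(W(x))\ge\tfrac43\,\rho_\theta(x)\qquad(x\in K_\theta).
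\end{equation}
A point of $K_{\sigma^0}\cap W(K_\theta)$ therefore lies in the open set $W(\{\rho_\theta<1\})$. Thus $K_{\sigma^0}\cap W(K_\theta)$ is open and closed in $K_{\sigma^0}$. It contains $W(\pm iy)$ for large $y$, so it meets every component of $K_{\sigma^0}$, and it is the whole of $K_{\sigma^0}$.

It follows that $B\circ W\inv$ extends $\psi_\mu$ analytically near $K_{\sigma^0}$. On this set it is $\frac13$-Lipschitz and $o(w)$. For $w=W(x)$ we have $|\im x|\le\frac43|\im w|$, so \eqref{imag} and \eqref{transport} give $|\im\psi_\mu(w)|\le\frac14\rho_{\sigma^0}(w)|\im w|$.

{\em Step 3: uniformity.} The quantity $\rho_{\tau_n}(iy)=\im F_{\mu_n}(iy)/y-1$ tends to zero uniformly in $n$, so $(\tau_n)$ is uniform. Hence $(\theta_n)$ is uniform; in the rectangular case, use
$$\int_R^\infty\vartheta([0,t])\,t^{-2}\,\ud t=\int\frac{\ud\vartheta(t)}{\max(t,R)} .$$
For $y_0$ large, $iy_0$ belongs to every $K_{\theta_n}$ and the numbers $A_n(iy_0)$ are bounded. So $|p_n(t)-t|\le|t|/4+c$ with $c>0$ independent of $n$, and $(\sigma_n^0)$ is uniform.

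In the hermitian case, take $\sigma_n=\sigma_n^0+\Leb_\R$. In the rectangular case, $\sigma_n^0$ is carried by $[-c,\infty)$. Let $c'=\sup_n\sigma_n^0([-c,1])$ and take
$$\sigma_n=\sigma_n^0\one_{t>1}+4\big(c'+(c+1)^2\big)\delta_1+\Leb_I .$$
On $K_{\sigma_n}$ we have $|w-1|\ge2(c+1)$, so $|w-t|\ge|w-1|/2$ for $t\in[-c,1]$. Hence $\rho_{\sigma_n^0}\le\rho_{\sigma_n}\le1$ on $K_{\sigma_n}$, and Step 2 applies there.
\end{proof}

The last lemma goes the other way: divisibility implies bounds on transforms.

\begin{lem}\label{factor}
For each $\beta\in\PP$, there is a set $J_\beta$ with the following property. It is a half-line $(-\infty,-R)$ in the rectangular case, and a truncated cone together with its conjugate in the hermitian case. Whenever $\beta+e$ and $\beta-e$ belong to $\PP$, both $\beta$ and $e$ extend analytically along $J_\beta$, and on this set
$$|e|\le\beta\quad\text{(rectangular case)},\qquad|\im e|\le|\im\beta|\quad\text{(hermitian case)}.$$
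\end{lem}

\begin{proof}
The three elements $\beta$ and $\beta\pm e$ divide $2\beta$. So it is enough to extend every divisor $\alpha$ of $2\beta$ to a set depending only on $\beta$, with $\psi_\alpha\ge0$ in the rectangular case, and with $\im\psi_\alpha\le0$ on the upper cone in the hermitian case.

In the hermitian case, subordination \cite{bi98} gives $F_{2\beta}=F_\alpha\circ\omega$, where $\omega$ is an analytic self-map of $\C^+$ with $\omega(iy)\sim iy$. Then $\omega(F_{2\beta}\inv(w))-w$ extends $\phi_\alpha$ to any truncated cone on which $F_{2\beta}\inv$ is defined. Its imaginary part is non positive, because $\im F_\alpha(z)\ge\im z$.

In the rectangular case, let $m(x)=\int t(x-t)^{-1}\ud\alpha^2(t)$ and $W(x)=x/T(m(x))$ for $x<0$. The function $m$ is non increasing, $m(-\infty)=0$, and $0\le xm'(x)\le|m(x)|$. Hence
$$\frac{xW'(x)}{W(x)}\ge1-\frac{2|m(x)|}{1-|m(x)|}>0\qquad\text{as long as }m(x)>-\tfrac13 .$$
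So $c_\alpha(w):=\psi_\alpha(w)/w=m(W\inv(w))$ is analytic on a half-line $(-\infty,w_\alpha)$, with values in $(-\frac13,0]$. Moreover either $w_\alpha=0$ or $c_\alpha\to-\frac13$ at $w_\alpha$. If $\alpha+\alpha'=2\beta$, then $\min(w_\alpha,w_{\alpha'})\ge w_{2\beta}$, for otherwise $c_{2\beta}$ would be at most $-\frac13$ at this minimum. We take $J_\beta=(-\infty,w_{2\beta})$.
\end{proof}

\subsection{Proof of Theorem \ref{cont}}

The following proposition expresses weak convergence in terms of the convolution alone.

\begin{propo}\label{key}
\begin{enumerate}
\item[(i)] Every element of $\PP$ divides an infinitely divisible element.
\item[(ii)] If $\mu_n\to\mu$ in $\PP$, there are $\beta\in\PP$ and $n_1<n_2<\cdots$ such that
$$\beta\pm k\,(\mu_{n_k}-\mu)\in\PP\qquad\text{for all }k\ge1 .$$
\end{enumerate}
\end{propo}

\begin{proof}
If $\theta$ is carried by $I$ and $\gamma\ge\|\theta\|$, then $\gamma+\Psi_\theta$ is infinitely divisible in $\PP$. In the rectangular case this follows from (F2) and the identity
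$$\gamma+\Psi_\theta=\Big(\gamma-\int\frac{\ud\theta(t)}{t(1+t^2)}\Big)e_0+\int e_t\,\frac{\ud\theta(t)}t .$$

(i) Let $\sigma$ be given by Lemma \ref{control} for the law $\mu$. Apply Lemma \ref{crit} with $\theta=2\sigma$ and $e=-\psi_\mu$. Together with (F3), it shows that $\gamma+\Psi_\theta-\psi_\mu\in\PP$ for $\gamma$ large.

(ii) Take $(\sigma_n)$ from Lemma \ref{control}, and add $\sigma$ to each term, so that the conclusion of that lemma holds for both $\mu_n$ and $\mu$. After extraction, $(1+t^2)^{-1}\ud\sigma_n$ converges weakly to $(1+t^2)^{-1}\ud\sigma_\infty$, where $\sigma_\infty\ge\Leb_I$ is carried by $I$. Then $\rho_{\sigma_n}\to\rho_{\sigma_\infty}$ locally uniformly on $\C\setminus I$. Note that
\begin{equation}\label{leb}
\rho_{\sigma_\infty}(w)\ge\int_1^\infty\frac{\ud t}{(|w|+t)^2}=\frac1{1+|w|}.
\end{equation}

Each compact subset of the open set $U=\{\rho_{\sigma_\infty}<1\}$ lies in $K_{\sigma_n}$ for large $n$, and $\Delta_n=\psi_{\mu_n}-\psi_\mu$ is $2$-Lipschitz there. By (F1) and Vitali's theorem, $\Delta_n\to0$ locally uniformly on $U$. Since $\Delta_n$ is real, the same is true of $\im\Delta_n(w)/\im w$.

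For each $k$, choose $R_k\ge k$ such that $\|\sigma_n\one_{|t|>R_k}\|\le2^{-k}$ for all $n$. Then choose $R_k'>R_k$ such that
\begin{equation}\label{far}
2k\,\frac{\sigma_n([-R_k,R_k])}{(|w|-R_k)^2}\le\frac1{1+|w|}\qquad\text{for all $n$ and all }|w|\ge R'_k .
\end{equation}
Finally choose $n_k>n_{k-1}$ such that, on the compact set $Q_k=\{\rho_{\sigma_\infty}\le\frac12,\ |w|\le R_k'\}$,
\begin{equation}\label{near}
\rho_{\sigma_{n_k}}\le1,\qquad k|\Delta_{n_k}|\le1,\qquad2k\,|\im\Delta_{n_k}(w)|\le\frac{|\im w|}{1+|w|}.
\end{equation}
Put
$$\theta=4\sigma_\infty+\sum_{k\ge1}2k\,\sigma_{n_k}\one_{|t|>R_k}.$$
This measure is carried by $I$, dominates $\Leb_I$, and satisfies $\|\theta\|<\infty$.

We claim that if $\rho_\theta(w)\le2$, then for every $k$,
$$w\in K_{\sigma_{n_k}}\qquad\text{and}\qquad k\,|\im\Delta_{n_k}(w)|\le\tfrac12\rho_\theta(w)\,|\im w| .$$
If $|w|\le R_k'$, then $w\in Q_k$, and the claim follows from \eqref{near} and \eqref{leb}. If $|w|>R_k'$, then \eqref{far} and \eqref{leb} give $2k\rho_{\sigma_{n_k}}(w)\le\rho_\theta(w)\le2$, and the claim follows from Lemma \ref{control}.

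By Lemma \ref{crit}, all the functions $\Psi_\theta\pm k\Delta_{n_k}$ are Voiculescu transforms. This settles the hermitian case. In the rectangular case, fix $w_1<0$ with $\rho_\theta(w_1)\le1/2$. It belongs to $Q_k$ for large $k$, so the sequence $k\Delta_{n_k}(w_1)$ is bounded. The supports of the corresponding laws thus have a common lower bound. By (F3), $\beta=\gamma+\Psi_\theta$ works for $\gamma$ large.
\end{proof}

We now prove Theorem \ref{cont}. Let $\mu_n\to\mu$. Since the argument applies to every subsequence, it is enough to get the conclusion along the subsequence of Proposition \ref{key}. Put $\nu_k=f(\mu_{n_k})$ and $\nu=f(\mu)$. Then
$$f(\beta)\pm k\,(\nu_k-\nu)\in\PP' .$$

Suppose that $\PP'$ is rectangular, and let $T$ correspond to its ratio. By Lemma \ref{factor}, the functions $c_k(w)=\psi_{\nu_k}(w)/w$ extend analytically to a common half-line, on which they stay larger than $-1$ and converge to $\psi_\nu(w)/w$. By \eqref{defC} and analytic continuation, on this half-line,
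$$x_kG_{\nu_k^2}(x_k)=1+c_k(w),\qquad\text{where }x_k=w\,T(c_k(w))<0 .$$
So every vague limit point of $(\nu_k^2)$ has the same Cauchy transform as $\nu^2$ on a half-line. Hence $\nu_k\to\nu$.

Suppose that $\PP'=\PP_\R$. By Lemma \ref{factor}, $|\im(\phi_{\nu_k}-\phi_\nu)|\le|\im\phi_{f(\beta)}|/k$ on a truncated cone. After translating the laws $\nu_k$, we thus have $\phi_{\nu_k}\to\phi_\nu$ locally uniformly on it. Shrink the cone so that $|\im\phi_\nu|+|\im\phi_{f(\beta)}|<\im w$. Then $G_{\nu_k}(w+\phi_{\nu_k}(w))=1/w$ holds on the whole cone, by analytic continuation, and we conclude as before. \qed

\section{A proof of the classification}\label{s3}

\subsection{Proof of Theorem \ref{main}}

Let $f$ be as in the direct part of the theorem.

{\em Step 1: $f$ is linear on $\OO_R$.} By Lemma \ref{compact}, the real elements of $\OO_R$ belong to $\PP_\la-\PP_\la$, and those of norm at most $R$ satisfy $f(\pi_R)\pm f(e)\in\PP_\ka$. Let $J_R=J_{f(\pi_R)}$ and $w\in J_R$. By Lemma \ref{factor}, the additive map $e\mapsto f(e)(w)$ is bounded on a ball. So it is $\R$-linear and continuous. We extend it $\C$-linearly to $\OO_R$. Then
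\begin{equation}\label{bound}
|f(e)(w)|\le\frac2R\,\|e\|\,f(\pi_R)(w)\qquad(e\in\OO_R,\ w\in J_R).
\end{equation}
The extension is still injective, because $f(e)$ is real valued on $J_R$ when $e$ is real. As a germ at $-\infty$, $f(e)$ does not depend on $R$.

{\em Step 2: the Poisson laws.} Fix $y>0$ and write $e_y=f(\nu)$. For each $n$, the Poisson law $e_y/n$ is in the range of $f$. By injectivity, $\nu$ is infinitely divisible, say $\nu=\int e_t\,\ud\sigma(t)$.

Homomorphisms preserve infinite divisibility. So, by the uniqueness in (F2), $f(\int e_t\,\ud\sigma'(t))$ is a multiple of $e_y$ whenever $0\le\sigma'\le\sigma$. If $\sigma$ were not a point mass, we could choose two such measures $\sigma'$, non zero and with disjoint compact supports. This would contradict the injectivity of the linear map of Step 1. Hence there is $t\ge0$ such that $f(e_t)$ is a positive multiple of $e_y$. Distinct values of $y$ give distinct values of $t$, so these values form an uncountable set $E$.

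{\em Step 3: complex jump sizes.} Take $R$ so large that $E\cap[0,R]$ is infinite. The map $\zeta\mapsto e_\zeta$ is holomorphic from $\{|\zeta|<4R\}$ to $\OO_R$. So for $w\in J_R$,
$$N(\zeta,w)=f(e_\zeta)(w)/w$$
is holomorphic in $\zeta$. For $\zeta\in E\cap[0,R]$, the function $1/N(\zeta,\cdot)$ is affine. Writing $N_j=N(\zeta,w_j)$ for $w_1,w_2,w_3\in J_R$, this means that
\begin{equation}\label{three}
(w_1-w_2)N_1N_2+(w_2-w_3)N_2N_3+(w_3-w_1)N_3N_1=0 .
\end{equation}
By the identity theorem, \eqref{three} holds for all $|\zeta|<4R$.

By injectivity, $N(\zeta,\cdot)$ is not identically zero. So it is non zero at two distinct points $w_1,w_2$. Then \eqref{three} shows that it has no zero and that $1/N(\zeta,w)=u(\zeta)w+v(\zeta)$. The functions $u,v$ are holomorphic. Moreover $u$ has no zero, since $f(e_\zeta)(w)=o(w)$. As $R$ is arbitrarily large, we obtain
$$f(e_\zeta)=a(\zeta)\,e_{h(\zeta)}\qquad(\zeta\in\C),$$
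where $a=1/u$ and $h=-v/u$ are entire and $a$ has no zero.

{\em Step 4: $h$ is affine and $a$ is constant.} For $\zeta\ne\zeta'$, the functions $e_\zeta$ and $e_{\zeta'}$ are linearly independent. Hence $h$ is an injective entire function, and $h(\zeta)=b\zeta+d$.

For $|\zeta|\le2R$, the norm of $e_\zeta$ in $\OO_R$ is at most $2$. Also $f(\pi_R)=200R\,a(R)\,e_{h(R)}$. Letting $w\to-\infty$ in \eqref{bound}, we get
$$\max_{|\zeta|\le2R}|a(\zeta)|\le800\,|a(R)|\le800\max_{|\zeta|\le R}|a(\zeta)| .$$
So $a$ has polynomial growth. It is thus a polynomial without zeros, that is, a constant.

For $t\ge0$, $ae_{h(t)}$ is infinitely divisible in $\PP_\ka$, so $a>0$ and $h(t)\ge0$ by (F2). By Step 2, $h([0,\infty))$ contains $(0,\infty)$. Therefore $d=0$ and $b>0$.

{\em Step 5: all laws.} We have shown that $f(e_\zeta)(w)=a\,e_\zeta(w/b)$. Expanding in powers of $\zeta$, we see that $f(e)(w)=a\,e(w/b)$ for $e(w)=w^{-n}$, $n\ge0$. The transform of a compactly supported law is a power series in $1/w$ which converges in $\OO_R$ for large $R$. This proves \eqref{corner}, with $s=a/b>0$, for compactly supported laws. By Theorem \ref{cont} and (F1), it holds for all laws.

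{\em Step 6: the admissible values of $s$.} After a dilation, we may take $b=1$. By \eqref{defC}, $(C_\nu^\la)\inv(m)=m(1+\la m)S_{\nu^2}(m)$ for $\nu\ne\delta_0$. So \eqref{corner} is equivalent to the following identity for small $m<0$:
\begin{equation}\label{S}
S_{f(\nu)^2}(m)=\frac{1+\la m/s}{1+\ka m}\cdot\frac1s\,S_{\nu^2}(m/s).
\end{equation}
For $\nu^2=\delta_1$ we have $S_{\nu^2}=1$. Since the left hand side is non increasing, $\la\le s\ka$.

Suppose that $s<1$, so that $\la<1$. Let $\nu^2$ have density $2t$ on $[0,1]$, and let $G$ be its Cauchy transform. For $x<0$, put $m(x)=xG(x)-1$, so that $S_{\nu^2}(m(x))=G(x)/m(x)$. As $x\uparrow0$,
$$G(x)\to-2,\qquad G'(x)\to-\infty,\qquad m(x)\to-1,\qquad m'(x)\to-2 .$$
So the right hand side of \eqref{S} is analytic and bounded on $(-s,0)$, and its derivative is unbounded near $-s$. But an $S$-transform either tends to infinity at some point of $[-s,0)$ or is analytic at $-s$. This contradiction proves that $s\ge1$.

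{\em The converse.} Assume \eqref{cond}, with $b=1$. For a law $\mu$ on $[0,\infty)$ and $s\ge1$, the power $\mu^{\bxp s}$ is a law on $[0,\infty)$ with $S$-transform $s^{-1}S_\mu(m/s)$ \cite{ns06,bn08}. The first factor in \eqref{S} is an $S$-transform too. For $\la=0$, it is that of $\mu_\ka$. For $\la>0$, it is that of
$$\big((1-\varepsilon)\delta_0+\varepsilon\delta_\ka\big)^{\bxp s/\la},\qquad\varepsilon=\la/(s\ka).$$
So \eqref{S} defines a law $f(\nu)$ for every $\nu\neq\delta_0$, and we put $f(\delta_0)=\delta_0$. By \eqref{corner}, $f$ is an injective homomorphism. By (F2), its range contains the infinitely divisible laws. \qed

\subsection{Proof of Theorem \ref{aut}}

We follow the same steps, working modulo constants and replacing $e_\zeta$ by $g_\zeta(w)=1/(w-\zeta)$. The invertible elements of $\PP_\R$ are the Dirac masses, that is, the real constants. So an automorphism $f$ maps the real constants onto themselves.

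Fix $w_0\in J_R=J_{f(\pi_R)}$. By Lemmas \ref{compact} and \ref{factor}, $|\im f(e)|\le|\im f(\pi_R)|$ on $J_R$ for every real $e\in\OO_R$ with $\|e\|\le R$. A bound on the imaginary part of an analytic function bounds its derivative locally, and $f(e)(\bar w_0)-f(e)(w_0)=-2i\im f(e)(w_0)$. So for each $w\in J_R$, the additive map
$$e\mapsto f(e)(w)-f(e)(w_0)$$
is bounded on a ball, hence $\R$-linear and continuous. We extend it $\C$-linearly to $\OO_R$. Since $J_R$ is stable under conjugation, $f(e)$ is constant on $J_R$ only if $e$ is constant.

The argument of Step 2 gives uncountably many real $t$ such that $f(g_t)$ is, up to a constant, a positive multiple of some $g_y$. For these $t$, the function
$$N(\zeta,w)=\frac{f(g_\zeta)(w)-f(g_\zeta)(w_0)}{w-w_0}$$
satisfies \eqref{three} on $J_R$ at $\zeta=t$. As in Step 3, we deduce that $f(g_\zeta)=a(\zeta)g_{h(\zeta)}$ modulo constants, with $a,h$ entire. By injectivity, $a$ has no zero and $h(\zeta)=b\zeta+d$ with $b\neq0$.

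For $e\in\OO_R$ and large $y$, we have
$$|f(e)(iy)-f(e)(-iy)|\le\frac4R\,\|e\|\,|\im f(\pi_R)(iy)| .$$
Here $\pi_R=200R+200R^2g_R$, and $\|g_\zeta\|\le1/(2R)$ for $|\zeta|\le2R$. Multiplying by $y$ and letting $y\to\infty$ gives $|a(\zeta)|\le200|a(R)|$ for $|\zeta|\le2R$. As in Step 4, $a$ is constant. By (F2), $a>0$ and $b,d$ are real.

Composing $f$ with $\Lambda_{b,d}^{-1}$, we may assume that $h(\zeta)=\zeta$. As in Step 5, there is then $s>0$ such that $\phi_{f(\mu)}-s\phi_\mu$ is a real constant for every compactly supported $\mu$. For $\mu=(\delta_{-1}+\delta_1)/2$, we obtain a centered law whose second and fourth free cumulants are $s$ and $-s$. Its moments satisfy $m_4-m_2^2=s^2-s$, so $s\ge1$. The same argument applied to $f^{-1}$ gives $1/s\ge1$.

Thus $f(\mu)$ is a translate of $\mu$ when $\mu$ is compactly supported. By Theorem \ref{cont}, this is true for every $\mu$. The amount of the translation is additive in $\mu$, which proves the theorem. \qed

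\subsection{Remarks on these results}

\begin{rmq}
Neither assumption of Theorem \ref{main} can be dropped in general. The map $C(z)\mapsto C(z)+C(4z)$ convolves a law with its dilation by $2$. It is an injective endomorphism of $\PP_\la$, and it is not of the form \eqref{corner}. On the other hand, let $\check\mu$ be the reflection of $\mu$. Then $\sqrt\mu\mapsto\mu\bxp\check\mu$ is a non injective homomorphism from $\PP_0$ to $\PP_1$ whose range contains the Poisson laws.
\end{rmq}

\begin{rmq}\label{ell}
The term $\ell$ in Theorem \ref{aut} is really present. Let $\Gamma$ be the curve $\im w=\max(R,|\re w|/2)$, oriented from left to right. For $R$ large, $\phi_\mu$ is analytic and $o(w)$ on and above $\Gamma$ \cite{bv93}. So
$$\ell(\mu)=\im\int_\Gamma\phi_\mu(w)\,e^{-w^2}\,\ud w$$
is defined for every law $\mu$, does not depend on $R$, and is additive. It vanishes at the Dirac masses and equals $-\pi$ at the standard semicircle law. Hence $\mu\mapsto\mu\bxp\delta_{\ell(\mu)}$ is a non trivial automorphism.
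\end{rmq}

\section{Relations with other convolutions}\label{s4}

The Bercovici-Pata bijections \cite{bp99,bg07} identify the infinitely divisible laws of $\PP_\R$ with the classical ones, and those of $\PP_\la$ with the symmetric classical ones. The next result shows in particular that these maps to classical laws cannot be extended to homomorphisms on the whole of $\PP_\R$ or $\PP_\la$.

\begin{Th}\label{nogo}
Let $\PP$ be $\PP_\R$ or $\PP_\la$, $\la\in[0,1]$.
\begin{enumerate}
\item[(i)] The only additive map $L:\PP\to[0,\infty)$ is zero.
\item[(ii)] Consider the laws on $\R$ with the classical or the Boolean convolution, or the laws on $(0,\infty)$ with $\bxt$. A homomorphism from $\PP$ to one of these three semigroups takes only Dirac masses as values.
\end{enumerate}
\end{Th}

\begin{proof}
(i) The map $\mu\mapsto L(\mu)e_0$ is a homomorphism to $\PP_0$, so $L$ is continuous by Theorem \ref{cont}. The law $\pi_R/n$ gives mass at least $1-200/n$ to the origin. So it tends to $\delta_0$ uniformly in $R$, and $c=\sup_RL(\pi_R)$ is finite.

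Let $\mu$ be compactly supported and $k\ge1$. By Lemma \ref{compact}, $k\mu$ divides $\pi_R$ for $R$ large. Hence $kL(\mu)\le c$ for every $k$, and $L(\mu)=0$. By continuity, $L=0$.

(ii) Let $f$ be such a homomorphism. In the classical case, $f(\mu)$ divides an infinitely divisible law, by Proposition \ref{key}(i). So its Fourier transform has no zero, and (i) applies to $-\log|\widehat{f(\mu)}(\xi)|$ for each real $\xi$. In the Boolean case, where $F(z)-z$ is additive, (i) applies to $\im F_{f(\mu)}(i)-1$. In the multiplicative case, it applies to $\log S_{f(\mu)}(m)-\log S_{f(\mu)}(m')$ for $-1<m<m'<0$. In each case, the vanishing of these quantities forces $f(\mu)$ to be a Dirac mass.
\end{proof}

Remark \ref{ell} shows that positivity is needed in (i). We have not described the homomorphisms from $\PP_\la$ to $\PP_\ka$ which fail the assumptions of Theorem \ref{main}. In particular, for $0<\la<1$, we do not know whether there is a solution of \eqref{question} such that $f_\la(\tau)$ divides $f_\la(\nu)$ only when $\tau$ divides $\nu$.

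\end{document}
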